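\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large\bf Parallel Gaussian Networks with One Strong State and a Common Helper: Exact Capacity at High Rates or with a Strong Dedicated Helper}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A parallel Gaussian network is considered in which a helper of power $P_0$ knows a state noncausally, assists the receiver that this state corrupts, and thereby interferes with a second, state-free receiver. The two users have powers $P_1$ and $P_2$, and the helper may have a message of its own. This is model II of Duan, Liang, Khisti and Shamai, who found segments of the capacity boundary in the limit of infinite state power. All results here concern the same limit. For all powers, we determine the part of the capacity region in which both users' rates exceed $\log_2 3$ bits. For a helper without a message, we determine the entire region in two cases. The first allows arbitrary user powers and requires $P_0\ge 36(1+\max\{P_1,P_2\})/\min\{1,P_1,P_2\}^2$. The second requires $P_2\ge9$ and $8P_2+17\le P_0\le P_1-1$. In the first case, the rate that the helper can give to user 1 at no cost to user 2 can exceed the earlier one by an arbitrarily large amount. For all powers, the earlier outer bound is achieved to within half a bit in the rate of user 1. The converse uses an entropy power inequality for a state and a signal that depends on it.
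\end{abstract}

\section{Introduction}\label{sec:intro}

An encoder that knows the additive interference at its receiver noncausally can remove it at no cost by dirty paper coding \cite{GP,Costa83}. Much less is understood when the node that knows the interference does not hold the message. This mismatched situation has been studied for a single link with a helper \cite{MK,Sun}, for the multiple access channel with one informed encoder \cite{KL,PZEK,YLSP}, and for parallel links that share a helper \cite{DLKS,DDLS}.

We consider model II of Duan, Liang, Khisti and Shamai \cite{DLKS}. Receiver 1 suffers from a state of very large power, and it gets a positive rate only with the helper's assistance. Receiver 2 has no state, so the helper's signal can only harm it. The helper must therefore serve one receiver with a signal that the other is able to remove.

For a helper without a message, \cite{DLKS} identifies a boundary segment on which user 2 has its point-to-point capacity. When $|P_0-P_1|\ge1$ it identifies a second segment, on which user 1 has its largest rate, and when $P_1\ge P_0+1$ it identifies one point that attains the sum capacity. Dikshtein, Duan, Liang and Shamai \cite{DDLS} allow arbitrary state powers, give a Marton-type inner bound, and again find segments on which one rate is maximal. The trade-off between the two rates was left open.

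This paper determines how far these results can be improved, in the limit of infinite state power. We describe an achievable region $\cR$ and show, for all powers, that it coincides with the capacity region wherever both users' rates exceed $\log_2 3$ bits (Theorem \ref{th:main}). This includes the scenario in which the helper sends its own message. When it does not, we obtain the entire region in closed form if the helper is strong relative to the users, however weak the users are (Theorem \ref{th:helper}). We also obtain it if transmitter 1 is stronger than the helper, $P_2\ge9$ and $P_0\ge8P_2+17$ (Theorem \ref{th:user}).

These theorems locate the end of the first segment of \cite{DLKS}. Under the assumptions of Theorem \ref{th:helper}, it can lie arbitrarily far beyond the point found there. Under those of Theorem \ref{th:user}, that point is optimal once the power of transmitter 1 is lowered to $1+P_0$. We do not determine the capacity region for all parameters, and $\cR$ is not optimal for a sufficiently weak helper (Remark \ref{rem:weak}).

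The coding scheme uses Marton's joint covering \cite{Marton}, as in \cite{DDLS}. The converse evaluates the two receivers at two different noise levels, both at most the true one. A single reduced noise level was used for the multiple access channel by Yang, Liang, Shamai and Poor \cite{YLSP}. Two entropy power inequalities connect these levels. Their proofs use an auxiliary receiver in the spirit of Gohari and Nair \cite{GN}, with the noise correlation chosen as for the smart genie of Annapureddy and Veeravalli \cite{AV}.

Section \ref{sec:model} defines the model. Section \ref{sec:general} contains the bounds and the capacity result for the general scenario, and Section \ref{sec:dedicated} treats the helper without a message. Section \ref{sec:conclusion} concludes, and the longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

The outputs at one channel use are
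\begin{equation}
Y_0=X_0+N_0,\qquad Y_1=X_0+X_1+S+N_1,\qquad Y_2=X_0+X_2+N_2 .
\end{equation}
The noises $N_k\sim\mathcal N(0,1)$ and the state $S\sim\mathcal N(0,Q)$ are independent, and i.i.d.\ in time. The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$, and receiver $k$ decodes $W_k$. For $k=1,2$ the codeword $X_k^n$ is a function of $W_k$. The helper's codeword $X_0^n$ is a function of $(W_0,S^n)$. Each codeword of transmitter $k$ has energy at most $nP_k$, where $P_k>0$.

A triple is achievable if the average error probability can be made to vanish as $n\to\infty$. The capacity region $\cC$ in the high state power regime is the closure of the set of triples that are achievable for all sufficiently large $Q$. Its slice at $R_0=0$ is denoted by $\cC_0$.

Logarithms are natural, so that $\log3$ nats equal $\log_2 3\approx1.585$ bits. We write $C(x)=\frac12\log(1+x)$ and
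\begin{equation}\label{eq:nu}
M=1+P_0+P_2,\qquad \nu=e^{-2R_0}\min\{1+P_0,\;Me^{-2R_2}\}.
\end{equation}
The entropy power of a random vector $Z\in\mathbb R^n$ is $\EP(Z)=e^{2h(Z)/n}/(2\pi e)$, and $\EP(Z|W)$ is defined in the same way from $h(Z|W)$. The letters $N$ and $N'$ denote standard Gaussian vectors, independent of everything else. All random vectors have finite second moments.

\section{Model II: General Scenario}\label{sec:general}

\subsection{Inner Bound}

The helper places $X_0+S$ near a codeword $U$ for receiver 1, and places $X_0$ near a codeword $V$ for receivers 0 and 2. It selects the two codewords jointly, so that spare rate in one codebook reduces the rate needed in the other. For $R_0=0$, the following lemma is essentially \cite[Proposition 2]{DDLS}.

\begin{lemma}\label{lem:dmc}
For the discrete memoryless model II, $(R_0,R_1,R_2)$ is achievable if there are a distribution $P_SP_{UVX_0|S}P_{X_1}P_{X_2}$ and rates $R_U,R_V$ such that
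\begin{gather*}
R_U>I(U;S),\qquad R_V>I(V;S),\qquad R_U+R_V>I(U;V)+I(U,V;S),\\
R_0+R_V<I(V;Y_0),\qquad R_1<I(X_1;Y_1|U),\qquad R_1+R_U<I(U,X_1;Y_1),\\
R_2<I(X_2;Y_2|V),\qquad R_0+R_2+R_V<I(V,X_2;Y_2).
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:dmc}.
\end{proof}

For $b\in[0,P_0]$ and $\tau=(\tau_1,\tau_2)\in\mathbb R^2$, put
\[
a=\tau_1^2+\tau_2^2,\qquad w=(\sqrt b+\tau_2)^2,\qquad v=(\sqrt{P_0-b}+\tau_1)^2+w .
\]
Here $a$ and $b$ are the interference powers that remain at receivers 1 and 2. Let $\cR$ be the closure of the set of nonnegative triples with $R_1>0$ that satisfy, for some $b$ and $\tau$,
\begin{subequations}\label{eq:R}
\begin{align}
R_1&\le C\Big(\frac{P_1}{1+a}\Big),\qquad R_2\le C\Big(\frac{P_2}{1+b}\Big),\qquad 1+b\le\nu,\label{eq:Ra}\\
e^{2R_1}(1+a)&\le\min\Big\{v,\ \frac{w\,\nu}{1+b}\Big\}.\label{eq:Rb}
\end{align}
\end{subequations}
The closure adds no point with $R_1>0$, since \eqref{eq:Ra} then bounds $\tau$.

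\begin{proposition}\label{prop:inner}
For all $P_0,P_1,P_2>0$, we have $\cR\subseteq\cC$.
\end{proposition}
\begin{proof}
Note that $w>0$, and let $\Gamma=[R_1+\frac12\log\frac{1+a}{w}]^+$. The conditions in \eqref{eq:R} that involve $\nu$ are equivalent to
\begin{equation}\label{eq:Gamma}
R_0+\Gamma\le\frac12\log\frac{1+P_0}{1+b},\qquad R_0+R_2+\Gamma\le\frac12\log\frac{M}{1+b}.
\end{equation}
By slightly decreasing the positive rates, and $b$ if it is positive, we may assume that all inequalities are strict.

Lemma \ref{lem:dmc} extends to the Gaussian model by the usual quantization argument \cite{EK}. For $Q>v$, let $U,V,G,X_1,X_2$ be independent centered Gaussian variables with variances $Q-v,1,1,P_1,P_2$, and set
\[
X_0=\sqrt{P_0-b}\,V+\sqrt b\,G,\qquad S=U-X_0-\tau_1V-\tau_2G .
\]
Then $S\sim\mathcal N(0,Q)$ and $I(U;V)=0$. As $Q\to\infty$,
\begin{gather*}
I(U;S)=\tfrac12\log\tfrac Qv,\qquad I(V;S)=o(1),\qquad I(U,V;S)=\tfrac12\log\tfrac Qw,\\
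I(X_1;Y_1|U)=C\big(\tfrac{P_1}{1+a}\big),\qquad I(U,X_1;Y_1)=\tfrac12\log\tfrac{Q}{1+a}+o(1),\qquad I(X_2;Y_2|V)=C\big(\tfrac{P_2}{1+b}\big).
\end{gather*}
The right sides in \eqref{eq:Gamma} are $I(V;Y_0)$ and $I(V,X_2;Y_2)$. Hence $R_U=\frac12\log\frac{Q}{1+a}-R_1-\epsilon$ and $R_V=\Gamma+2\epsilon$ satisfy Lemma \ref{lem:dmc} for small $\epsilon$ and large $Q$.
\end{proof}

\subsection{Outer Bound}

We need two inequalities. The first says that a user with a high rate forces the entropy power of its interference to fall quickly when the noise is reduced. For $P>0$ and $a\ge0$, let $p=P/(1+a)$. Call $t\in(0,1]$ \emph{admissible} for $(P,a)$ if
\[
t=1,\qquad\text{or}\qquad p>8,\qquad\text{or}\qquad \frac{a+t}{a+1}<\Big(\frac{p}{p+3}\Big)^2 .
\]

\begin{lemma}\label{lem:indep}
Let $X,T\in\mathbb R^n$ be independent, with $\E|X|^2\le nP$ and $I(X;X+T+N)\ge nC(P/(1+a))$. If $t$ is admissible for $(P,a)$, then
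\[
\EP(T+\sqrt t\,N)\le\frac{a+t}{a+1}\,\EP(T+N).
\]
\end{lemma}

For white Gaussian $X$ and all $t\in(0,1]$, this follows from Costa's concavity of entropy power \cite{Costa85}. Statements of this type for arbitrary $X$ arise for the Z-interference channel, and they fail without restrictions on the parameters; see Liu \cite{Liu}.

The second inequality limits how much a signal can reduce the entropy of a state, given its power and the information that it carries about the state. The two may be arbitrarily dependent.

\begin{lemma}\label{lem:dep}
Let $S,B\in\mathbb R^n$ be jointly distributed, with $\E|B|^2\le nP$ and $P>0$. Let $\sigma>0$ and $Y=S+B+\sqrt\sigma N$. If $\EP(S)\ge9\,\EP(Y)$, then
\begin{equation}\label{eq:dep}
(P+\sigma)\,\EP(Y)\ge\sigma\,\EP(S)+P\,\EP(S|B).
\end{equation}
\end{lemma}

Lemmas \ref{lem:indep} and \ref{lem:dep} are proved in Appendices \ref{app:indep} and \ref{app:dep}, using the tools of Appendix \ref{app:tools}.

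Given rates with $R_k\le C(P_k)$ for $k=1,2$ and $\nu\ge1$, define $a_1,a_2\in[0,\infty]$, $b$, $\theta$ and $H$ by
\begin{equation}\label{eq:defs}
\begin{gathered}
R_k=C\Big(\frac{P_k}{1+a_k}\Big),\qquad b=\min\{a_2,\nu-1\},\qquad\theta=\frac{1+b}{\nu},\\
H(r,t)=t-r+\theta\,\frac{r(P_0+r)}{b+r}.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:outer}
Every triple in $\cC$ satisfies
\begin{equation}\label{eq:old}
R_1\le C(P_1),\qquad R_2\le C(P_2),\qquad e^{2R_1}\le\nu .
\end{equation}
Suppose also that $R_1,R_2>0$, and let $0<r\le t\le1$. Assume that $t$ is admissible for $(P_1,a_1)$, that $r$ is admissible for $(P_2,a_2)$, and that either $r=t$ or $R_1>\log3$. Then
\begin{equation}\label{eq:outer}
e^{2R_1}(1+a_1)\le\frac{(t+a_1)(t+P_0)}{H(r,t)} .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:outer}.
\end{proof}

The bounds \eqref{eq:old} are those of \cite[Propositions 2 and 6]{DLKS}. The last of them is the case $r=t=1$ of \eqref{eq:outer}.

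\subsection{Capacity Region}

\begin{theorem}\label{th:main}
Let $P_0,P_1,P_2>0$. A triple with $R_1>\log3$ and $R_2>\log3$ belongs to $\cC$ if and only if it belongs to $\cR$.
\end{theorem}
\begin{proof}
One direction is Proposition \ref{prop:inner}. For the other, take such a triple in $\cC$. Since $\cR$ is closed, we may decrease the rates slightly and assume that $a_1>0$ and $b>0$, with the notation of \eqref{eq:defs}. Then \eqref{eq:outer} holds for all $0<r\le t\le1$.

We match each $t$ with a vector $\tau(t)$. Put
\[
c=P_0-b,\qquad L=\frac{c\,\theta}{1-\theta},\qquad r_*=\sqrt{bL}-b,\qquad \omega=\sqrt{c(1-\theta)}+\sqrt{b\theta},
\]
with $L=r_*=\infty$ if $\theta=1$. If $\theta<1$, then $c>0$ and $\theta\ge\frac{1+b}{1+P_0}>\frac b{P_0}$, so $r_*>0$. Let $r=\min\{t,r_*\}$.

If $t\le r_*$, let $\tau(t)=(0,t/\sqrt b)$. Then $a=t^2/b$ and $w=(b+t)^2/b\le L$. Hence $w/\theta\le c+w=v$.

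If $t\ge r_*$, define $\tau(t)$ by
\[
(\sqrt c,\sqrt b)+\tau(t)=\frac{t+P_0}{\omega}\,\big(\sqrt{1-\theta},\sqrt\theta\big).
\]
Then $w/\theta=v=(t+P_0)^2/\omega^2$ and $a=v-P_0-2t$. Substitution gives $H(r_*,t)=t+P_0-\omega^2$. At $t=r_*$, both definitions give $\tau=(0,\sqrt L-\sqrt b)$.

In both cases, writing $a(t)=|\tau(t)|^2$, we obtain
\begin{equation}\label{eq:match}
\min\{v,w/\theta\}=\frac{(t+a(t))(t+P_0)}{H(r,t)},\qquad v=a(t)+P_0+2t .
\end{equation}
The function $a(t)$ is continuous and tends to $0$ as $t\to0$. If $a(t)=a_1$ for some $t\le1$, then \eqref{eq:outer} and \eqref{eq:match} give \eqref{eq:Rb}. Otherwise $a(1)<a_1$, and we take $t=1$. The factor $1+a_1$ then cancels in \eqref{eq:outer}, and \eqref{eq:match} again gives \eqref{eq:Rb}. In either case $a\le a_1$, $b\le a_2$ and $1+b\le\nu$, so \eqref{eq:Ra} holds.
\end{proof}

At lower rates, the scheme is still close to the bound \eqref{eq:old}.

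\begin{corollary}\label{cor:gap}
Let $P_0,P_1,P_2>0$. If a nonnegative triple $(R_0,R_1,R_2)$ satisfies \eqref{eq:old}, then $(R_0,[R_1-\frac12\log2]^+,R_2)\in\cC$.
\end{corollary}
\begin{proof}
If $R_1\le\frac12\log2$, ignore user 1 and use a multiple access code for $W_0$ and $W_2$. Otherwise take $b$ from \eqref{eq:defs} and $\tau=(0,1)$. Then $a=1$, $w\ge1+b$ and $v\ge1+P_0\ge\nu$, so the reduced triple satisfies \eqref{eq:R}.
\end{proof}

\begin{remark}\label{rem:weak}
The regions $\cR$ and $\cC$ are not always equal. Fix $P_1$ and $P_2$, and let $P_0\to0$. In $\cR$, the rates $R_0=0$ and $R_2=C(P_2)$ force $b=0$ and $\nu=1/\theta$ with $\theta=(1+P_2)/M$. Then
\[
\min\{v,w/\theta\}\le\frac{v+P_0w}{1+\theta P_0}\le\frac{(1+P_0)(1+a)}{1+\theta P_0},
\]
so $R_1=O(P_0^2)$. However, a helper that runs the scheme of \cite[Theorem 4]{DLKS} at unit power for a fraction $P_0$ of the time achieves $R_2=C(P_2)$ with $R_1$ of order $P_0$.
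\end{remark}

\section{Scenario with Dedicated Helper ($R_0=0$)}\label{sec:dedicated}

We now describe two cases in which the whole of $\cC_0$ is determined. If $R_0=0$ and $R_2\ge C(P_2/(1+P_0))$, then \eqref{eq:nu} and \eqref{eq:defs} become
\begin{equation}\label{eq:ded}
\nu=Me^{-2R_2},\qquad b=a_2,\qquad\theta=\frac{1+P_2+b}{M}.
\end{equation}

\medskip
\noindent\emph{Case 1: a strong helper.} Here the user powers and rates may be arbitrarily small.

\begin{theorem}\label{th:helper}
Let $P_1,P_2>0$, and suppose that
\[
P_0\ge\frac{36\,(1+\max\{P_1,P_2\})}{\min\{1,P_1,P_2\}^2}.
\]
Then $\cC_0$ is the closure of the set of nonnegative pairs that satisfy
\begin{equation}\label{eq:helper}
R_1\le C\Big(\frac{P_1}{1+a}\Big),\quad R_2\le C\Big(\frac{P_2}{1+b}\Big),\quad R_1+R_2\le\frac12\log\frac{M(\sqrt a+\sqrt b)^2}{(1+a)(1+b)}
\end{equation}
for some $a\ge0$ and $0\le b\le P_0$.
\end{theorem}
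\begin{proof}
Since $P_0\ge1+P_1$, the pair $(C(P_1),C(P_2/(1+P_0)))$ satisfies both \eqref{eq:R} and \eqref{eq:helper} with $a=0$ and $b=P_0$. Both regions also contain $(0,C(P_2))$. So it suffices to consider pairs with $R_1>0$ and $R_2>C(P_2/(1+P_0))$, for which $\nu=Me^{-2R_2}$.

For achievability, take $\tau=(0,\sqrt a)$. Then $w=(\sqrt a+\sqrt b)^2$ and $v\ge P_0+a\ge1+P_1+a$. Hence \eqref{eq:helper} implies \eqref{eq:R}.

For the converse, let $a=a_1$ and $b=a_2$. By closedness we may assume that both are positive. If $ab\ge1$, then \eqref{eq:helper} holds with $a$ replaced by $1/b$, because the sum bound is then the one in \eqref{eq:old}. Otherwise put
\[
t=\sqrt{ab}<1,\qquad z=\frac{(\sqrt a+\sqrt b)^2}{(1+a)(1+b)}=\frac{(a+t)(b+t)}{t(1+a)(1+b)} .
\]
Suppose that $Mz<e^{2R_1+2R_2}$. We show that $t$ is then admissible for both users. This is a contradiction, because \eqref{eq:outer} with $r=t$ reads $e^{2R_1+2R_2}\le Mz$.

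Fix $k\in\{1,2\}$, and let $p=e^{2R_k}-1$ and $m=\min\{1,P_1,P_2\}$. We may assume $p\le8$. Since $t<1$, the assumption on $P_0$ gives
\[
\frac{a_k+t}{a_k+1}\le z<\frac{(1+p)m^2}{36}.
\]
It therefore suffices to show that $m^2(1+p)(1+3/p)^2\le36$. For $1\le p\le8$, the convex function $(1+p)(1+3/p)^2$ is at most $32$. For $p<1$ we have $z<1/18$, and so $p=P_k/(1+a_k)\ge(1-z)m\ge17m/18$. The expression is then at most $32(18/17)^2<36$.
\end{proof}

Setting $b=0$ in \eqref{eq:helper} and optimizing over $a$ gives the following.

\begin{corollary}\label{cor:corner}
Under the assumption of Theorem \ref{th:helper}, the largest $R_1$ such that $(R_1,C(P_2))\in\cC_0$ is
\[
C\Big(\frac{P_0P_1}{P_0+(1+P_1)(1+P_2)}\Big).
\]
\end{corollary}

In this regime, point $B$ of \cite[Theorem 4]{DLKS} has $R_1=C\big(P_1M/(P_0+(P_0+1)(P_2+1))\big)$. For $P_1=P_2=P\ge37$ and $P_0=P^2$, that rate is below half a bit, while the optimal rate exceeds $C(P/3)$. The possible improvement is thus unbounded. The corollary also shows that \eqref{eq:old} is not tight, since \eqref{eq:old} permits $(C(P_1),C(P_2))$ as soon as $M\ge(1+P_1)(1+P_2)$.

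\medskip
\noindent\emph{Case 2: a strong transmitter 1.} Here the power of transmitter 1 does not limit the rates, and the boundary is governed by Lemma \ref{lem:dep}.

\begin{theorem}\label{th:user}
Suppose that $P_2\ge9$ and $8P_2+17\le P_0\le P_1-1$. Then $\cC_0$ consists of the nonnegative pairs with $R_2\le C(P_2)$ that satisfy
\[
R_1\le\begin{cases}
\min\{C(P_0),\;C(P_0+P_2)-R_2\},&R_2\le\frac12\log P_2,\\[2mm]
-\dfrac12\log\bigg(1-\dfrac{\big(P_0-b+\sqrt{b(1+P_2+b)}\big)^2}{(1+P_0)M}\bigg),&R_2=C\big(\frac{P_2}{1+b}\big)>\frac12\log P_2 .
\end{cases}
\]
\end{theorem}
\begin{proof}
The bound is continuous in $R_2$, so we may assume $R_2<C(P_2)$. Use the notation of the proof of Theorem \ref{th:main}, with $b=\min\{a_2,P_0\}>0$. If $b<P_0$, then \eqref{eq:ded} gives $L=1+P_2+b$ and $\omega^2=(c+\sqrt{bL})^2/M$. We have $r_*\ge1$ exactly when $b(P_2-1)\ge1$, that is, when $R_2\le\frac12\log P_2$.

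Take $\tau=\tau(1)$. By \eqref{eq:match}, $v=a+P_0+2\le1+a+P_1$, so \eqref{eq:Rb} implies the first bound in \eqref{eq:Ra}. Hence $e^{2R_1}=(1+P_0)/H(r,1)$ is achievable. This equals $\nu$ if $r_*\ge1$, and $(1+P_0)/(1+P_0-\omega^2)$ otherwise. These are the two stated expressions.

In the first range, the converse is \eqref{eq:old}. In the second range we have $R_2>\log3$. Moreover $\omega^2\ge P_0^2/M$, so
\[
\frac{1+P_0}{1+P_0-\omega^2}\ge\frac{M}{2+P_2}\ge9 .
\]
An achievable pair that violated the bound would therefore have $R_1>\log3$. It would then contradict \eqref{eq:outer} with $t=1$ and $r=r_*$.
\end{proof}

In this case, the single sum-rate-optimal point of \cite{DLKS} extends to a segment that reaches $R_2=\frac12\log P_2$. At $R_2=C(P_2)$, the optimal $R_1$ equals that of point $B$ in \cite[Theorem 4]{DLKS} evaluated at $P_1=1+P_0$.

\section{Conclusion}\label{sec:conclusion}

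We studied a helper that assists one receiver against a state of infinite power while interfering with another. Joint covering with Gaussian codebooks is optimal whenever both users' rates exceed $\log_2 3$ bits. For a dedicated helper, it achieves the entire capacity region under the power conditions of Theorems \ref{th:helper} and \ref{th:user}. In the remaining cases the region is known to within half a bit. An exact description there will have to include power control over time, as Remark \ref{rem:weak} shows.

\appendix
\bigskip\noindent{\Large\bf Appendix}

\section{Proof of Lemma \ref{lem:dmc}}\label{app:dmc}

\emph{Codebook generation.} Draw independently $e^{nR_U}$ words from $P_U^n$, and $e^{nR_0}$ bins of $e^{nR_V}$ words each from $P_V^n$. For $k=1,2$, draw $e^{nR_k}$ words from $P_{X_k}^n$.

\emph{Encoding.} The helper looks for a word $u^n$, and a word $v^n$ in bin $W_0$, such that $(u^n,v^n,S^n)$ is typical. By the multivariate covering lemma \cite[Lemma 8.2]{EK}, with $S^n$ as a third codebook of rate zero, the first three conditions ensure success with probability tending to one. The helper then generates $X_0^n$ according to $P_{X_0|UVS}$. Transmitters 1 and 2 send the words indexed by their messages.

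\emph{Decoding.} Receiver 0 looks for the unique bin that contains a word jointly typical with $Y_0^n$. Words in other bins are independent of $Y_0^n$, so $R_0+R_V<I(V;Y_0)$ suffices.

Receiver 1 looks for the unique message whose word is jointly typical with $Y_1^n$ and some $u^n$. Fix $\epsilon>0$, and take the typicality parameter small. By a Chernoff bound and a union bound, with probability tending to one every sequence $y_1^n$ is jointly typical with at most $\exp\{n([R_U-I(U;Y_1)]^++\epsilon)\}$ words $u^n$. The word of a wrong message is independent of $Y_1^n$ and of the $U$ codebook. It is jointly typical with a given pair $(u^n,y_1^n)$ with probability at most $\exp\{-n(I(X_1;Y_1|U)-\epsilon)\}$. Decoding therefore succeeds if
\[
R_1+[R_U-I(U;Y_1)]^+<I(X_1;Y_1|U),
\]
which is equivalent to the two conditions on $R_1$. Receiver 2 is treated in the same way, with the $V$ codebook of total rate $R_0+R_V$. Finally, the helper's randomness can be fixed together with the codebooks. \qed

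\section{Proof of Proposition \ref{prop:outer}}\label{app:outer}

The first two bounds in \eqref{eq:old} are the point-to-point capacities. The remaining conclusions are continuous in the rates, and the hypotheses are preserved when the rates are decreased slightly. By Fano's inequality, we may thus assume that for every large $Q$ there is a code with
\[
I(W_0;Y_0)\ge nR_0,\qquad I(X_k;Y_k)\ge nR_k\quad(k=1,2).
\]
Here all variables denote vectors of length $n$. Put $T=X_0+S$ and $B=X_0+\sqrt r\,N'$.

\emph{Receiver 1.} We have $\EP(Y_1)\le(\sqrt Q+\sqrt{P_0})^2+P_1+1=Q(1+o(1))$ as $Q\to\infty$, and $I(X_1;Y_1)=h(Y_1)-h(T+N)$. By Lemma \ref{lem:indep},
\begin{equation}\label{eq:rx1}
\EP(T+\sqrt t\,N)\le\frac{a_1+t}{a_1+1}\,e^{-2R_1}Q\,(1+o(1)).
\end{equation}

\emph{Receivers 0 and 2.} We have $I(X_2;Y_2)=h(Y_2)-h(Y_0)$ and $\EP(Y_2)\le M$. Together with $\EP(Y_0)\le1+P_0$, this gives $e^{-2R_0}\EP(Y_0)\le\nu$. In particular, $1\le\EP(Y_0|W_0)\le\nu$. We claim that
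\begin{equation}\label{eq:rx2}
\EP(B|W_0)\le\frac{b+r}{\theta}.
\end{equation}
If $b=\nu-1$, then $\theta=1$, and the conditional entropy power inequality gives $\EP(B|W_0)+1-r\le\EP(Y_0|W_0)\le1+b$. If $b=a_2$, note that $I(W_0;B)\ge I(W_0;Y_0)\ge nR_0$. Lemma \ref{lem:indep}, applied to $X_2$ and $X_0$, gives
\[
\EP(B|W_0)\le e^{-2R_0}\EP(B)\le\frac{b+r}{b+1}\,e^{-2R_0}\EP(Y_0)\le\frac{b+r}{\theta}.
\]
This proves \eqref{eq:rx2}. Since $S$ is independent of $W_0$, we have $I(S;B)\le I(S;B|W_0)=h(B|W_0)-h(\sqrt r\,N')$. Hence
\[
\EP(S|B)\ge Q\,\frac{\theta r}{b+r}.
\]

\emph{Combining the bounds.} The vector $S+B+\sqrt{t-r}\,N$ has the law of $T+\sqrt t\,N$, and $\E|B|^2\le n(P_0+r)$. We claim that
\begin{equation}\label{eq:comb}
(P_0+t)\,\EP(T+\sqrt t\,N)\ge(t-r)Q+(P_0+r)\,\EP(S|B)\ge Q\,H(r,t).
\end{equation}
If $r=t$, the first inequality is $h(S+B)\ge h(S|B)$. If $r<t$ and $R_1>\log3$, then \eqref{eq:rx1} shows that Lemma \ref{lem:dep} applies for large $Q$, with $P=P_0+r$ and $\sigma=t-r$. Combining \eqref{eq:rx1} and \eqref{eq:comb} and letting $Q\to\infty$ gives \eqref{eq:outer}.

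For $r=t=1$ the argument uses neither lemma, nor the positivity of the rates. It gives $e^{2R_1}\le\nu$. \qed

\section{Two Comparison Inequalities}\label{app:tools}

The notation in the remaining appendices is independent of that in Sections \ref{sec:general} and \ref{sec:dedicated}.

Let $X,Z\in\mathbb R^n$ be jointly distributed, with $\E|X|^2\le n$. Assume that $Z=Z'+\sqrt\epsilon N'$ for some $\epsilon>0$, where $N'$ is independent of $(X,Z')$. Fix $y_0>0$. For $x\in\mathbb R$ and $y\ge y_0$, define
\begin{gather*}
Y_{x,y}=Z+xX+\sqrt{y-y_0}\,N,\qquad f(x,y)=\tfrac2n h(Y_{x,y}),\qquad g(y)=\tfrac2n h(Y_{x,y}|X),\\
\Phi(x,y)=f(x,y)-g(y)-\log(1+x^2/y).
\end{gather*}
Thus $\Phi$ compares $\frac2nI(X;Y_{x,y})$ with its value for a Gaussian channel of gain $x$ and noise power $y$. In particular, $\Phi(0,y)\ge0$.

Let $\rho$ be the score of $Y_{x,y}$, that is, the gradient of its log-density evaluated at $Y_{x,y}$. Let $\rho_X$ be its score conditional on $X$. By de Bruijn's identity \cite{Stam} and the gradient formula for linear Gaussian channels \cite{PV}, the functions $f$ and $g$ are continuously differentiable, with
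\[
f_x=-\tfrac2n\E\langle\rho,X\rangle,\qquad f_y=\tfrac1n\E|\rho|^2,\qquad g'=\tfrac1n\E|\rho_X|^2 .
\]
Define $\delta$ on $(0,1/y_0]$ by $\delta(1/y)=y-y^2g'(y)$. Then
\begin{equation}\label{eq:g}
g(y_2)-g(y_1)=\log\frac{y_2}{y_1}-\int_{1/y_2}^{1/y_1}\delta(s)\,ds .
\end{equation}
The Fisher information inequality \cite{Stam}, applied conditionally on $X$, gives $g'(y+h)\le\alpha^2g'(y)+(1-\alpha)^2/h$ for $h>0$ and $0\le\alpha\le1$. Taking $\alpha=y/(y+h)$ shows that \emph{$\delta$ is nonincreasing}.

\begin{lemma}\label{lem:flow}
For $x>0$ and $D=x+y/x$,
\[
\Phi_x+(D-2x)\Phi_y\le-\frac{\delta(1/y)}{D(D-x)^2}.
\]
\end{lemma}
\begin{proof}
We have $\E[\rho_X|X]=0$ and $\E[\rho_X|Y_{x,y}]=\rho$. With $\alpha=1-x/D$, it follows that
\[
0\le\tfrac1n\E\big|\rho-\alpha\rho_X+X/D\big|^2\le(1-2\alpha)f_y+\alpha^2g'+D^{-2}-f_x/D .
\]
Substitute
\begin{equation}\label{eq:subs}
f_x=\frac{2x}{x^2+y}+\Phi_x,\qquad f_y=\frac1{x^2+y}+\Phi_y-\frac{\delta(1/y)}{y^2},\qquad g'=\frac1y-\frac{\delta(1/y)}{y^2}.
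\end{equation}
The terms that contain neither $\Phi$ nor $\delta$ cancel. Multiplying by $D$ and using $y=x(D-x)$ gives the claim.
\end{proof}

Lemma \ref{lem:flow} controls $\Phi$ along the parabola $\Pi_D=\{y=x(D-x)\}$. We parametrize it by $q=x^2/y$, so that
\[
x=\frac{Dq}{1+q},\qquad y=\frac{D^2}{u(q)},\qquad\text{where}\quad u(q)=\frac{(1+q)^2}{q}.
\]
Write $\Phi[q]$ for the value of $\Phi$ at this point, and put $\psi(u)=D^{-2}\delta(u/D^2)$. The function $\psi$ is nonincreasing. On any arc of $\Pi_D$ with $y\ge y_0$, Lemma \ref{lem:flow} gives
\begin{equation}\label{eq:flow}
\Phi[q]\ge\Phi[p]+\int_q^p\psi(u(q'))\,dq'\qquad(q\le p).
\end{equation}

The second inequality compares $\Phi$ at two arbitrary points.

\begin{lemma}\label{lem:genie}
Let $x>0$, $\xi\ge0$ and $y,\eta>y_0$. Put $D=x+y/x$, $K=\xi y/x$ and $\ell=y+\eta-2K$, and suppose that $y\eta-K^2>y_0\ell$. Define
\[
y_3=\frac{y\eta-K^2}{\ell},\quad\lambda=\eta-\xi(D-\xi),\quad\mu=\eta-\xi^2+\xi(2x-D),\quad\Lambda=xD-\frac{\xi^2D^2}{\xi^2+\eta}.
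\]
Then $y_0<y_3\le\eta$ and $\Lambda>0$. With $\Phi_x$ and $\Phi_y$ evaluated at $(\xi,\eta)$,
\[
\Phi(x,y)\le\Phi(\xi,\eta)-\int_{1/\eta}^{1/y_3}\delta(s)\,ds+\frac\lambda\Lambda\Big[(x-\xi)\Phi_x-\mu\Phi_y+\frac{\mu\,\delta(1/\eta)}{\eta^2}\Big].
\]
\end{lemma}
\begin{proof}
Let $G_1,G_2$ be jointly Gaussian white vectors, independent of $(X,Z)$, with variances $y-y_0$ and $\eta-y_0$ and covariance $K-y_0$ in each coordinate. This covariance matrix is positive definite by hypothesis. Put $Y=Z+xX+G_1$ and $U=Z+\xi X+G_2$. Then
\begin{equation}\label{eq:genie}
I(X;Y)\le I(X;Y,U)=h(U)+h(Y|U)-h(Y,U|X).
\end{equation}

The difference $G_1-G_2$ has variance $\ell$. The part of $G_2$ that is independent of this difference has variance $y_3-y_0$. Hence $y_0<y_3\le\eta$, and
\[
\tfrac2nh(Y,U|X)=\log(2\pi e\ell)+g(y_3).
\]

Let $\rho$ be the score of $U$. Since $\E[G_2|U]=-(\eta-y_0)\rho$, we have $\frac1n\E\langle G_1-G_2,\rho\rangle=(\eta-K)f_y(\xi,\eta)$. Also $\lambda-2(\eta-K)=-\mu$. As $U+\lambda\rho$ is a function of $U$,
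\begin{align*}
\EP(Y|U)\le\tfrac1n\E|Y-U-\lambda\rho|^2&\le(x-\xi)^2+\ell+\lambda\big[(x-\xi)f_x-\mu f_y\big]\\
&=\Lambda+\lambda\big[(x-\xi)\Phi_x-\mu\Phi_y+\mu\,\delta(1/\eta)/\eta^2\big].
\end{align*}
The last step is \eqref{eq:subs} at $(\xi,\eta)$. Direct computation gives
\[
(\xi^2+\eta)\Lambda=(1+x^2/y)\,\ell\,y_3,
\]
so $\Lambda>0$. Insert these expressions into \eqref{eq:genie}. Use \eqref{eq:g} for $g(\eta)-g(y_3)$, and use $\log(\Lambda+h)\le\log\Lambda+h/\Lambda$. The logarithms cancel by the last identity, which leaves the claim.
\end{proof}

We shall also use Chebyshev's integral inequality: if $\psi$ and a weight $k\ge0$ are both nonincreasing on an interval, then $\int\psi k$ is at least $\int k$ times the average of $\psi$.

\section{Proof of Lemma \ref{lem:indep}}\label{app:indep}

The case $t=1$ is trivial, so let $t<1$. Apply Appendix \ref{app:tools} with $X/\sqrt P$ in place of $X$, with $Z=T+\sqrt t\,N'$, and with $y_0=a+t$. Choose $D$ so that $\Pi_D$ passes through $(\sqrt P,1+a)$. This is the point $q=p$, and the hypothesis says that $\Phi[p]\ge0$. Put
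\[
u_{\max}=\frac{D^2}{y_0}=u(p)\,\frac{a+1}{a+t}.
\]
By \eqref{eq:g}, we must show that $\int_{u(p)}^{u_{\max}}\psi\le0$.

Since $X$ and $Z$ are independent, $\Phi$, $\Phi_x$ and $\Phi_y$ vanish on the line $x=0$. Lemma \ref{lem:genie} with $\xi=0$ and $\eta=D^2/s$ therefore gives
\begin{equation}\label{eq:window}
\Phi[q]\le\Big(1+\frac1q\Big)\psi(s)-\int_s^{s+u(q)}\psi\qquad\text{for } s>0,\ s+u(q)\le u_{\max}.
\end{equation}
The case of equality in the last condition follows by continuity.

\emph{Case $p>8$.} It suffices to show that $\psi(u(p))\le0$. Otherwise $\psi>0$ on $(0,u(p)]$. Since $u(q')\le16/3$ for $1\le q'\le3$, \eqref{eq:flow} gives $\Phi[1]>2\psi(16/3)$. But $16/3+u(1)=28/3<u(8)<u(p)$, so \eqref{eq:window} with $s=16/3$ gives $\Phi[1]\le2\psi(16/3)$. This is a contradiction.

\emph{Case $u_{\max}>(1+3/p)^2u(p)$.} Put
\[
q=\frac p{2+p},\qquad\Delta=u(q)=\frac{4u(p)}{2+p},\qquad s_0=\max\{\Delta,u(p)\}<u_{\max}.
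\]
Let $\bar\psi$ be the average of $\psi$ over $[u(p),s_0]$, or $\psi(u(p))$ if this interval is a point. If $\bar\psi\le0$, the claim follows by monotonicity. So assume $\bar\psi>0$.

First we show that $\Phi[q]\ge(p-q)\bar\psi$. On the part of $[q,p]$ where $u(q')\le u(p)$, the integrand in \eqref{eq:flow} is at least $\bar\psi$. The remaining part is present only if $p<2$. It is mapped by $u$ onto $(u(p),s_0]$, with weight $|dq'/du|=1/(q'^{-2}-1)$, which decreases in $u$. Chebyshev's inequality then gives the bound.

Next, let $\psi_0=\bar\psi$, and let $\psi_j$ be the average of $\psi$ over $[s_0+(j-1)\Delta,\,s_0+j\Delta]$, for each such window inside $[s_0,u_{\max}]$. At the left end of this window, $\psi\le\psi_{j-1}$. So \eqref{eq:window} gives\[
\Delta\psi_j\le(1+1/q)\psi_{j-1}-(p-q)\bar\psi .
\]
Since $\Delta=(1+q)^2/q$ and $(p-q)/(1+q)=p/2$, it follows that
\[
\psi_j+\frac p2\bar\psi\le\frac{\psi_{j-1}+\frac p2\bar\psi}{1+q}\le\Big(1+\frac p2\Big)\bar\psi\,(1+q)^{-j}.
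\]
If there are $m$ complete windows, then $\psi\le\psi_m$ on the incomplete last one. Moreover $(1+q)^{-m}\le\sum_{j>m}(1+q)^{-j}$, because $q<1$. Summing over the windows,
\[
\int_{s_0}^{u_{\max}}\Big(\psi+\frac p2\bar\psi\Big)\le\frac{\Delta(1+p/2)}{q}\,\bar\psi=\Big(2+\frac4p\Big)u(p)\,\bar\psi .
\]
Finally, $(1+p/2)s_0\le(2+p/2)u(p)$. Therefore
\begin{align*}
\int_{u(p)}^{u_{\max}}\psi&\le\bar\psi\Big[\Big(1+\frac p2\Big)s_0+\Big(1+\frac4p\Big)u(p)-\frac p2u_{\max}\Big]\\
&\le\frac{p\bar\psi}2\Big[\Big(1+\frac6p+\frac8{p^2}\Big)u(p)-u_{\max}\Big]\le0 .\tag*{\qed}
\end{align*}

\section{Proof of Lemma \ref{lem:dep}}\label{app:dep}

When $X$ and $Z$ are dependent, the derivatives in Lemma \ref{lem:genie} need not vanish. We control them by applying the lemma at a point where $\Phi$ is minimal on a suitable line segment.

\begin{lemma}\label{lem:min}
In the setting of Appendix \ref{app:tools}, let $y_1>y_0$ satisfy $\int_{1/y_1}^{1/y_0}\delta\ge0$, and let $x_0>0$ satisfy $x_0^2+y_0\ge9y_1$. Put $D=x_0+y_0/x_0$, and let $x_*=x_*(x_0)$ be the smaller root of $x(D-x)=y_1$. Then:
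\begin{enumerate}
\item[(i)] $\Phi(x_*,y_1)\ge\Phi(x_0,y_0)$;
\item[(ii)] if $\Phi(x_0,y_0)\ge0$, then $\Phi(x,y_1)\ge0$ for all $0\le x\le x_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\delta$ is nonincreasing, the hypothesis implies that
\begin{equation}\label{eq:sign}
\delta(1/\eta)\ge0\quad\text{and}\quad\int_{1/\eta}^{1/y_3}\delta\ge0\qquad\text{whenever }\eta\ge y_1,\ y_0\le y_3\le\eta .
\end{equation}
The point $(x_0,y_0)$ lies on $\Pi_D$ at $q_0=x_0^2/y_0>8$. We have
\[
D^2=y_0u(q_0)>10y_0,\qquad D^2\ge x_0^2+y_0\ge9y_1 .
\]
So $\Pi_D$ has height $y_1$ at some $q_1\in(3,q_0)$ and at $1/q_1$, and the latter point is $(x_*,y_1)$. On $[q_1,q_0]$, the weight $dq/du=1/(1-q^{-2})$ decreases in $u$. By Chebyshev's inequality, $\int_{q_1}^{q_0}\psi(u(q))\,dq\ge0$. Thus \eqref{eq:flow} gives
\begin{equation}\label{eq:arc}
\Phi[q]\ge\Phi(x_0,y_0)+\int_q^{q_1}\psi(u(q'))\,dq'\qquad(1/q_1\le q\le q_1).
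\end{equation}
The integrand is nonnegative by \eqref{eq:sign}. This proves (i).

Now assume $\Phi(x_0,y_0)\ge0$. Since $u(q')\le16/3$ on $[1,3]$, \eqref{eq:arc} gives
\begin{equation}\label{eq:apex}
\Phi[1]\ge2\psi(16/3).
\end{equation}
Let $\Sigma$ be the segment of the line $\eta=\frac{3D}8(\frac D2-\xi)$ from $\xi=0$ to its first intersection $\xi=\xi_*$ with $\Pi_D$. Comparing the line and the parabola at $\xi=D/6$ shows that $\xi_*<D/6$. On $\Sigma$ we therefore have
\[
y_1<D^2/8<\eta\le3D^2/16 .
\]

We claim that $\Phi\ge0$ on $\Sigma$. This holds at $\xi=0$, and at $\xi=\xi_*$ by \eqref{eq:arc}. Suppose that $\Phi$ has a negative minimum on $\Sigma$, attained at an interior point $(\xi,\eta)$. There $\Phi_x=\frac{3D}8\Phi_y$. Lemma \ref{lem:flow} and \eqref{eq:sign} give
\[
\Phi_x+\frac{\eta-\xi^2}{\xi}\,\Phi_y\le0 .
\]
Since $\eta>\xi^2$, it follows that $\Phi_y\le0$.

Apply Lemma \ref{lem:genie} to this point and to the apex $(x,y)=(D/2,D^2/4)$. In this case
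\[
\mu=\eta-\xi^2>0,\qquad0<\lambda\le\mu,\qquad\Lambda=\frac{D^2\mu}{2(\xi^2+\eta)},\qquad y\eta-K^2=\frac{D^2\mu}4 .
\]
The hypothesis of that lemma holds, because $y_0<D^2/10$, $\ell=D^2/4+\eta-\xi D>0$, and
\[
\frac52\mu-\ell=\frac{D^2}{32}+\frac7{16}\xi D-\frac52\xi^2>0\qquad\text{for }0\le\xi<D/6 .
\]
The terms in its conclusion satisfy
\[
(x-\xi)\Phi_x-\mu\Phi_y=\xi^2\Phi_y\le0,\qquad\frac{\lambda\mu}{\Lambda\eta^2}=\frac{2\lambda(\eta+\xi^2)}{D^2\eta^2}\le\frac2{D^2}.
\]
Using \eqref{eq:sign} and $\eta\le3D^2/16$, we obtain
\[
\Phi[1]\le\Phi(\xi,\eta)+\frac2{D^2}\,\delta(1/\eta)<2\psi(16/3).
\]
This contradicts \eqref{eq:apex}, and the claim follows.

Part (ii) is clear for $x=0$, so let $0<x\le x_*$. The parabola $\Pi_{D'}$ through $(x,y_1)$ has $D'\ge D$. It is below $\Sigma$ at the abscissa $x<\xi_*$, and on or above $\Sigma$ at $\xi_*$, so it meets $\Sigma$ in between. Along this arc its height increases from $y_1$. By Lemma \ref{lem:flow} and \eqref{eq:sign}, $\Phi$ is nonincreasing along the arc. Hence $\Phi(x,y_1)\ge0$.
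\end{proof}

We now prove Lemma \ref{lem:dep}. Replacing $S$ by $S+\sqrt\epsilon N'$ and $\sigma$ by $\sigma-\epsilon$ preserves the law of $Y$, and does not decrease $\EP(S)$ or $\EP(S|B)$. Since we can let $\epsilon\to0$ at the end, we may assume that $S$ has such an independent Gaussian component.

By the conditional entropy power inequality, $\EP(Y|B)>\EP(S|B)>0$. So there are $\kappa,y_0>0$ and $\bar x\ge0$ such that, with $y_1=y_0+\sigma$,
\[
\EP(S|B)=\kappa y_0,\qquad\EP(Y|B)=\kappa y_1,\qquad\EP(S)=\kappa(y_0+\bar x^2).
\]
As $\EP(S)\ge9\EP(Y)\ge9\kappa y_1$, we have $\bar x^2+y_0\ge9y_1$.

For any $x_0,x_1$ with $x_0-x_1\ge\sqrt P$, we can apply Appendix \ref{app:tools} to
\[
X=-\frac{B}{x_0-x_1},\qquad Z=S-x_0X .
\]
Then $Y_{x_0,y_0}=S$ and $Y_{x_1,y_1}=Y$. By \eqref{eq:g}, $\int_{1/y_1}^{1/y_0}\delta=0$. By the definition of $\Phi$,
\begin{equation}\label{eq:powers}
\EP(S)=\kappa(y_0+x_0^2)\,e^{\Phi(x_0,y_0)},\qquad\EP(Y)=\kappa(y_1+x_1^2)\,e^{\Phi(x_1,y_1)}.
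\end{equation}
If $x_0-x_1=\sqrt P$, the Cauchy--Schwarz inequality gives $(P+\sigma)(\sigma+x_1^2)\ge\sigma x_0^2$, that is,
\begin{equation}\label{eq:cs}
(P+\sigma)(y_1+x_1^2)\ge\sigma(y_0+x_0^2)+Py_0 .
\end{equation}

\emph{Case 1: $\bar x\le\sqrt P$.} Then \eqref{eq:dep} follows directly from $\EP(Y)\ge\kappa y_1$.

\emph{Case 2: $0<\bar x-\sqrt P\le x_*(\bar x)$.} Take $x_0=\bar x$ and $x_1=\bar x-\sqrt P$. Then $\Phi(x_0,y_0)=0$, so Lemma \ref{lem:min}(ii) gives $\Phi(x_1,y_1)\ge0$. Now \eqref{eq:dep} follows from \eqref{eq:powers} and \eqref{eq:cs}.

\emph{Case 3: $\bar x-x_*(\bar x)>\sqrt P$.} Let $\underline x=\sqrt{9y_1-y_0}\le\bar x$. If $\underline x-x_*(\underline x)\ge\sqrt P$, we could take $x_0=\underline x$ and $x_1=x_*(\underline x)$. Lemma \ref{lem:min}(i) and \eqref{eq:powers} would then give $\EP(S)/\EP(Y)\le9y_1/(y_1+x_1^2)<9$, contrary to the hypothesis.

By continuity, there is therefore an $x_0\in(\underline x,\bar x)$ with $x_0-x_*(x_0)=\sqrt P$. Take $x_1=x_*(x_0)$. Since $x_0<\bar x$, \eqref{eq:powers} gives $\Phi(x_0,y_0)\ge0$. Lemma \ref{lem:min}(i) and \eqref{eq:cs} now give
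\[
(P+\sigma)\EP(Y)\ge\kappa\,e^{\Phi(x_0,y_0)}\big[\sigma(y_0+x_0^2)+Py_0\big]\ge\sigma\EP(S)+P\,\EP(S|B).\tag*{\qed}
\]

\end{document}
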